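# Worst Case Pivot Counts of the Variable Dimension Algorithm and the Principal Pivoting Method for P-Matrix LCPs with Minor-Closed Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how the pattern of nonzero entries of a P-matrix governs the number of pivot steps that Van der Heyden's variable dimension algorithm needs for a nondegenerate linear complementarity problem of order $n$. If the graph of the matrix ranges over an infinite minor-closed class, the worst case is either $2^{\Theta(n)}$ or $2^{\Theta((\log n)^a)}$ for a positive integer $a$. Two explicit families of graphs decide which case holds and give the value of $a$, and every value occurs. For example, the algorithm is polynomial on forests, while one additional dense row and column raises the worst case to $n^{\Theta(\log n)}$. The lower bounds hold for symmetric positive definite matrices. The same classification applies to Dantzig and Cottle's principal pivoting method with the least-index choice of distinguished variable, and the upper bounds apply to every choice.

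KEYWORDS: Linear complementarity problem, pivoting, sparse matrices, graph minors.

ABBREVIATED TITLE: VDA and PPM on Sparse Matrices.

## 1. Introduction

Given a square matrix $M$ of order $n$ and a vector $q\in\mathbb R^n$, the linear complementarity problem $LCP(q,M)$ asks for vectors $w$ and $z$ with

$$w-Mz=q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

We take $M$ to be a P-matrix, that is, a matrix with positive principal minors. Murty [14] and Fathi [8] gave problems of this kind on which Lemke's method and Murty's Bard-type method take exponentially many steps. Birge and Gana [2] did the same for Van der Heyden's variable dimension algorithm (VDA) [17] and Dantzig and Cottle's principal pivoting method (PPM) [5]. Fearnley, Jurdziński and Savani [9] showed that PPM remains exponential on problems arising from parity games.

The matrix of Birge and Gana is a full triangle, and their analysis follows a half line whose direction is a column of $M$. Zeros in $M$ therefore restrict both the complementary cones and the line that crosses them. We ask which patterns of zeros allow a long path, and how long the path can be.

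Polynomial pivot bounds are known under conditions on the values of the entries, for instance for K-matrices [10]. For sparse matrices there are special dynamic programming algorithms. Gärtner and Sprecher [11] treat tridiagonal and Hessenberg P-matrices, and Del Pia and Khajavirad [7] treat box-constrained quadratic programs on forests. We know of no earlier classification of pivot counts by pattern.

The *graph* of $M$ has vertices $1,\dots,n$, with distinct $i$ and $j$ adjacent if $m_{ij}\ne0$ or $m_{ji}\ne0$. Let $\mathcal G$ be a class containing arbitrarily large graphs and closed under isomorphism and under taking minors (deleting vertices, and deleting or contracting edges). Call (1) *nondegenerate* if $q$ is not in the span of any $n-1$ columns of $(I,-M)$. Let $p_{\mathcal G}(n)$ be the largest number of pivot steps of the VDA on a nondegenerate problem of order at most $n$ whose matrix is a P-matrix with graph in $\mathcal G$.

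Two families of graphs determine the growth of $p_{\mathcal G}$.

* The *triangle chain* $C_r$ consists of a path $x_0,\dots,x_r$ and vertices $u_1,\dots,u_r$, where $u_i$ is adjacent to $x_{i-1}$ and $x_i$.
* The *nested fan* $F_1(r)$ is a star with $r$ leaves, rooted at its center. To form $F_{a+1}(r)$, take $r$ disjoint copies of $F_a(r)$, join their roots in a path, and add a new root adjacent to all $r$ old roots.

If $\mathcal G$ contains every triangle chain, we show that $p_{\mathcal G}(n)=2^{\Theta(n)}$. Otherwise

$$p_{\mathcal G}(n)=2^{\Theta((\log n)^a)}, \tag{2}$$

where $a$ is the largest integer such that $\mathcal G$ contains $F_a(r)$ for all $r$, and $a=1$ if there is no such integer. In particular, the VDA is polynomial on $\mathcal G$ exactly when $\mathcal G$ omits some $C_r$ and some $F_2(r)$.

Several ideas come from other subjects. The structure of graphs without long triangle chains is due to Bougeret, Jansen and Sau [3], who were studying vertex cover. Growth of order $n^{\Theta(\log n)}$ is familiar from the work of Gusfield [12] and Carstensen [4] on parametric shortest paths. The counting by rounds in Lemma 3 follows the idea of Megiddo's parametric search [13]. Lemma 6 combines the multiplication of oscillations under composition, as in Telgarsky [16], with the device of adding a quantity to a register and later subtracting it, as in Ben-Or and Cleve [1].

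## 2. A Geometrical Interpretation of the VDA on a Sparse Matrix

For a P-matrix, the VDA takes the following form [2, 17].

**VDA.**

Step 0: Set $(w,z)=(q,0)$.

Step 1: Stop if $w\ge0$. Otherwise let $s$ be the least index with $w_s<0$, and take $z_s$ as the driving variable.

Step 2: Increase the driving variable until a basic variable of index at most $s$ reaches zero, and pivot. If $w_s$ has left the basis, go to Step 1. Otherwise repeat Step 2, driving the complement of the variable that left.

The steps with a given $s$ form a *cycle*. Since $s$ increases from one cycle to the next, there are at most $n$ cycles.

Fix a P-matrix $M$ of order at most $n$, where $n\ge2$, and let $G$ be its graph. We write $G[U]$ for the subgraph induced by $U$, and $U+v$ and $U-v$ for adding and removing a vertex. For $p\in\mathbb R^U$, let $\sigma_U(p)$ be the *support* $\{i:z_i>0\}$ of the solution of $LCP(p,M_{UU})$.

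**Remarks.**

1. Each $M_{UU}$ is a P-matrix. The solution of $LCP(p,M_{UU})$ is unique and continuous in $p$. If $\delta_i(M_{UU}\delta)_i\le0$ for all $i\in U$, then $\delta=0$. See [6].
2. We have $\sigma_U(p)=B$ exactly when the complementary basic solution for $B$ has $z_B>0$ and $w_{U\setminus B}\ge0$. This is a system of $|U|$ linear inequalities in $p$, some of them strict.
3. If $z$ solves $LCP(p,M_{UU})$ and $W\subseteq U$, then $z_W$ solves $LCP(p_W+M_{W,U\setminus W}z_{U\setminus W},\,M_{WW})$.
4. A family of $h$ affine functions on $\mathbb R^k$ has at most $(2h+1)^k$ sign vectors in $\{+,0,-\}^h$.

For disjoint vertex sets $U$ and $A$, define

$$\kappa(U|A)=\max_{q\in\mathbb R^U}\bigl|\{\sigma_U(q+M_{UA}x):x\in\mathbb R^A\}\bigr|,\qquad \lambda(U|A)=\log\bigl(n\,\kappa(U|A)\bigr). \tag{3}$$

Logarithms are to base 2, and $\kappa(\emptyset|A)=1$. Vertices of $A$ with no neighbor in $U$ may be dropped without changing these numbers.

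The following is the interpretation of Birge and Gana, in the form that we need.

**Claim:** In a nondegenerate problem, $z_s$ strictly increases during cycle $s$. With $U=\{1,\dots,s-1\}$, the cycle follows the solution of

$$LCP(q_U+M_{Us}z_s,\;M_{UU}), \tag{4}$$

and it has at most $\kappa(U|s)$ steps.

Indeed, $(w_U,z_U)$ solves (4) throughout the cycle, so $z_s$ determines the current point. Steps have positive length, so $z_s$ is not constant on any step. At an intermediate pivot of index $j$, one of $w_j,z_j$ is positive just before the pivot and the other just after it. Uniqueness in (4) then prevents $z_s$ from reversing direction. The support is constant inside each step and changes from one step to the next. By Remark 2, each support occurs on an interval of values of $z_s$, so different steps have different supports.

## 3. Computational Complexity of the VDA

We first bound $\lambda$ from above. We then construct problems that match the bounds, and finally combine the two.

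### Upper bounds

In Lemmas 1 to 3, the constants in $O(\cdot)$ depend only on $k$.

**Lemma 1:** Let $|A|\le k$.

(i) If $v\in U$, then $\lambda(U|A)\le1+\lambda(U-v\,|\,A+v)$.

(ii) If $U$ is partitioned into sets $U_i$ with no edges between them, then $\lambda(U|A)=O(\max_i\lambda(U_i|A))$.

(iii) If $G[U]$ is a disjoint union of paths, then $\lambda(U|A)=O(\log n)$.

**Proof:** The support on $U$ is determined by the support on $U-v$ and the sign of $z_v$. Remark 3 gives (i).

For (ii), fix $q$ and list the inequalities of Remark 2 for every support that occurs on some $U_i$. This gives at most $n\max_i\kappa(U_i|A)$ affine functions of $x$. Their signs determine the support on $U$, and Remark 4 applies.

For (iii), consider the inequality of Remark 2 for a support $B$ and an index $i$. It depends only on $i$, on whether $i\in B$, and on the component of $G[B\cup\{i\}]$ containing $i$. (A similar observation underlies [11].) That component is a subpath, so at most $2n^3$ affine functions occur in all. Apply Remark 4. ■

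A *bridge* is an edge that lies on no cycle. Suppose $G[U]$ is connected, and let $T$ be a *tree of bridges* in it: a subtree, possibly a single vertex, whose edges are all bridges of $G[U]$. Deleting the edges of $T$ leaves one component for each $v\in T$. Write its vertex set as $D_v+v$, with $v\notin D_v$. Within $U$, the only possible neighbor of $D_v$ is $v$.

For a subtree $S$ of $T$, let $U_S=\bigcup_{v\in S}(D_v+v)$, and let $\partial S$ be the set of vertices of $T\setminus S$ adjacent to $S$. Then $S$ is a tree of bridges in $G[U_S]$. Each vertex of $\partial S$ has exactly one neighbor in $U_S$, and that neighbor lies in $S$. Put

$$\mu=\max_{v\in T}\lambda(D_v|v).$$

The next lemma treats parameters that enter the tree at only a few places.

**Lemma 2:** Suppose that all vertices of $U$ with a neighbor in $A$ lie in a set $P\subseteq T$ with $|P|\le k$. Then $\lambda(U|A)=O(\mu)$.

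**Proof:** We may assume $P\neq\emptyset$. Fix $q$. By Remarks 2 and 3, the support on $D_v+v$ is determined by the position of $z_v$ relative to at most $\kappa(D_v|v)$ thresholds, one of which is $0$. The whole support is therefore determined by the outcomes of $h\le2^{\mu+1}$ tests of the form $z_v>c$ or $z_v\ge c$, with $v\in T$.

Call a set of tests *shattered* if every combination of its outcomes occurs as $x$ varies. By Sauer's lemma [15], if every shattered set has size at most $N$, then at most $(h+1)^N$ outcome vectors occur. It is thus enough to bound the size of a shattered set in terms of $k$.

A shattered set has at most one test at each vertex, since of two tests at the same vertex one implies the other. Let $X\subseteq T$ be the set of its vertices. By comparing opposite outcomes, we obtain every vector in $\{+,-\}^X$ as the sign vector of $\delta_X$, where $\delta=z-z'$ is a difference of two solutions. We now count these sign vectors.

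For $i\in U\setminus P$, the right hand side does not depend on $x$, so

$$\delta_i(M_{UU}\delta)_i=(z_i-z_i')(w_i-w_i')\le0. \tag{5}$$

For an edge $uv$ of $T$, say that $u$ *pushes* $v$ if $\delta_vm_{vu}\delta_u<0$. Let $R$ consist of $P$ and all vertices reached from $P$ by successive pushes. Let $W=\bigcup_{v\in T\setminus R}(D_v+v)$.

Every edge between $U\setminus W$ and $W$ is an edge of $T$ along which there is no push into $W$. Hence $\delta_im_{ij}\delta_j\ge0$ for $i\in W$ and $j\in U\setminus W$. By (5), $\delta_i(M_{WW}\delta_W)_i\le0$ for all $i\in W$. Remark 1 gives $\delta_W=0$, and so $X\subseteq R$.

A search from $P$ partitions $R$ into subtrees, each containing one vertex $p\in P$, in which all edges are pushes directed away from $p$. Extend these to a partition of $T$ into $|P|$ subtrees. This partition is obtained by deleting $|P|-1$ edges.

If $u$ pushes $v$, then $\operatorname{sign}\delta_v=-\operatorname{sign}(m_{vu})\operatorname{sign}\delta_u$. So the sign of $\delta_v$, for $v\in X$, is determined by the vertex $p$ of its subtree and the sign of $\delta_p$. That vertex $p$ is in turn determined by the bipartitions of $X\cup P$ induced by the deleted edges.

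The edges of $T$ induce at most $2|X\cup P|$ different bipartitions. To see this, root $T$ and note that the subsets of $X\cup P$ lying below the edges are pairwise nested or disjoint. It follows that

$$2^{|X|}\le3^k\,(2|X|+2k)^k,$$

which bounds $|X|$ in terms of $k$. ■

When the parameters may enter everywhere, we lose one factor of $\log n$.

**Lemma 3:** Let $|A|\le k$ and $\nu=\max_{v\in T}\lambda(D_v|A+v)$. Then $\lambda(U|A)=O(\nu+\mu\log n)$.

**Proof:** We split $T$ recursively, beginning with $S=T$. If $|\partial S|\le2$, choose $v\in S$ so that every component of $S-v$ has at most $|S|/2$ vertices. If $|\partial S|=3$, let $v\in S$ be the vertex common to the three paths between vertices of $\partial S$. The components of $S-v$ are the children of $S$. A child $S'$ has $|\partial S'|\le3$ in the first case and $|\partial S'|\le2$ in the second. Sizes are halved at least once in every two generations, so there are $O(\log n)$ generations.

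The following sets will be called *blocks*. Each $D_v$ is a block of height $0$ with boundary $\{v\}$. Each $U_S$ arising in the splitting is a block with boundary $\partial S$. If $S$ is split at $v$, then $U_S-v$ is the union of mutually nonadjacent blocks, namely $D_v$ and the blocks of the children. Their boundaries lie in $\partial S+v$. The height of $U_S$ is one more than the largest of their heights. There are at most $2n$ blocks.

Fix $q$. For a block $W$ with boundary $\partial W$ and for $x\in\mathbb R^A$, let

$$\Sigma_W(x)=\{\sigma_W(q_W+M_{WA}x+M_{W,\partial W}\,y):y\in\mathbb R^{\partial W}\}.$$

By Lemma 2 and the definition of $\mu$, there is a number $K\ge n$ with $\log K=O(\mu)$ such that $|\Sigma_W(x)|\le K$ for all $W$ and $x$.

Call $x$ and $x'$ *$h$-equivalent* if $\Sigma_W(x)=\Sigma_W(x')$ for every block of height at most $h$. Let $N_h$ be the number of equivalence classes.

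For fixed $W$ and $B$, eliminate the at most three variables $y$ from the system of Remark 2 by the Fourier–Motzkin method. This expresses the condition $B\in\Sigma_W(x)$ by at most $n^8$ linear inequalities in $x$. For a block of height $0$, at most $2^\nu$ sets $B$ ever occur. Remark 4 therefore gives $\log N_0=O(\nu)$.

Now fix an $(h-1)$-equivalence class $Y$ and a block $W=U_S$ of height $h$, split at $v$. For $x\in Y$, Remark 3 shows that each block making up $W-v$ takes its support from a fixed list of length at most $K$. The choices from these lists are decided by the signs of at most $nK$ affine functions of $(x,y,z_v)$, a vector with at most $k+4$ components. Hence at most $2(2nK+1)^{k+4}$ sets $B$ occur in $\bigcup_{x\in Y}\Sigma_W(x)$.

Take the inequalities in $x$ for all these sets $B$ and all blocks of height $h$. There are $K^{O(1)}$ of them, and they determine the $h$-equivalence class of a point of $Y$. Thus $\log N_h\le\log N_{h-1}+O(\mu)$.

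Finally, $U$ is a block of height $O(\log n)$ with empty boundary, and the only member of $\Sigma_U(x)$ is the support at $x$. ■

The *bridge-depth* $\operatorname{bd}(G)$ was introduced in [3]. It is $0$ for the empty graph, and for a disconnected graph it is the maximum over the components. For a connected graph,

$$\operatorname{bd}(G)=1+\min_T\operatorname{bd}(G-T), \tag{6}$$

where $T$ ranges over the trees of bridges and $G-T$ is obtained by deleting the vertices of $T$. Bridge-depth does not increase under taking minors [3, Proposition 3.2].

Applying Lemma 3 at every level of (6) costs a factor of $\log n$ each time. The next lemma shows that only nested fans can make these factors accumulate.

**Lemma 4:** Suppose that $G[U\cup A]$ has no $F_{a+1}(r)$ minor, where $a,r\ge1$, that $\operatorname{bd}(G[U])\le d$, and that $|A|\le k$. Then $\lambda(U|A)=O((\log n)^a)$, with a constant depending only on $a,r,d,k$.

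**Proof:** Put $\rho=4r+3$. Recall that a minor is represented by disjoint connected *branch sets*, one for each of its vertices. We begin with an observation.

(∗) *If a connected graph has an $F_a(\rho)$ minor, then it has an $F_a(r)$ minor whose root branch set contains any three prescribed vertices.*

Enlarge the branch sets until they cover the graph. Those other than the root form $\rho$ consecutive groups, corresponding to the copies of $F_{a-1}(\rho)$, or to the leaves if $a=1$. Merge into the root each group that contains a prescribed vertex. At least $4r$ groups remain, in at most four runs, so $r$ of them are consecutive. This proves (∗).

We use induction on $a$ and, for fixed $a$, on $d$, treating all $r$ and $k$ at once. If $d=0$, then $U$ is empty. Otherwise, by Lemma 1(ii), we may assume that $G[U]$ is connected. Choose $T$ attaining the minimum in (6). Each $G[D_v]$ has bridge-depth at most $d-1$, so the induction hypothesis gives

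$$\lambda(D_v|A')=O((\log n)^a) \tag{7}$$

for every $A'\subseteq(U\cup A)\setminus D_v$ of bounded size.

Call a subtree $S$ of $T$ *exposed* if $U_S$ has a neighbor in $A$, and *heavy* if $G[U_S]$ has an $F_a(\rho)$ minor. A *string* is a sequence of disjoint subtrees $S_1,\dots,S_\ell$, each exposed and heavy, in which consecutive members are adjacent. Let $\ell(S)$ be the greatest length of a string inside $S$.

First, $\ell(T)\le kr$. Otherwise some $b\in A$ has neighbors in $r$ of the sets $U_{S_i}$ of a string. In each of these sets, (∗) gives an $F_a(r)$ minor whose root branch set contains a neighbor of $b$ and the ends of the edges leading to the preceding and following members. The intervening members join these $r$ roots in a path. Together with $b$, this is an $F_{a+1}(r)$ minor.

Second, if $\ell(S)=\ell\ge1$, then some vertex $v\in S$ meets every string of length $\ell$ in $S$. The argument is the one for longest paths, which is also adapted in [3]. The union of a string is a subtree. Suppose that two strings of length $\ell$ have disjoint unions. Join the unions by a shortest path, and add its interior to the member at one end. From each end of the path, follow the corresponding string in its longer direction. Each part has at least $(\ell+1)/2$ members, so we obtain a longer string, a contradiction. The unions therefore intersect pairwise, and pairwise intersecting subtrees of a tree have a common vertex.

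Split $T$ at such a vertex, and continue in the resulting components until no strings remain. This takes at most $kr$ rounds, and every subtree $S$ that arises has $|\partial S|\le kr$. When $S$ is split at $v$ into components $S'$, Lemma 1(i) and (ii) give

$$\lambda(U_S|A\cup\partial S)=O\Bigl(\max\bigl\{\lambda(D_v|(A\cup\partial S)+v),\ \max_{S'}\lambda(U_{S'}|A\cup\partial S')\bigr\}\Bigr).$$

By (7) and the bound on the number of rounds, it remains to show that $\lambda(U_S|A\cup\partial S)=O((\log n)^a)$ when $\ell(S)=0$. There are three cases.

(a) *$S$ is not exposed.* We may drop $A$. Lemma 2, applied to $U_S$ and $\partial S$, and (7) give the bound.

(b) *$S$ is not heavy and $a\ge2$.* For $v\in S$, the graph $G[D_v+v]$ has no $F_a(\rho)$ minor. The induction on $a$ gives $\lambda(D_v|v)=O((\log n)^{a-1})$. Lemma 3, applied to $U_S$ and $A\cup\partial S$, and (7) give the bound.

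(c) *$S$ is not heavy and $a=1$.* The connected graph $G[U_S]$ has no star with $\rho$ leaves as a minor, so its degrees are less than $\rho$. Suppose it has $\rho^3$ vertices of degree at least three. Then $\rho$ of them are at mutual distance at least three. The stars around these are disjoint and extend to a spanning tree, which has more than $\rho$ leaves. Contracting the inner vertices of this tree gives the excluded star.

So there are fewer than $\rho^3$ such vertices. Delete them, or delete one vertex if the graph is a cycle. Only paths remain, and Lemma 1(i) and (iii) give the bound. ■

### Lower bounds

A *network* of size $t$ is a function

$$Q(x,y)=\tfrac12y^THy+(c+xb)^Ty,\qquad x\in\mathbb R,\ y\in\mathbb R^t, \tag{8}$$

where $H$ is symmetric positive definite and each component of $y$ is declared either free or nonnegative. Its graph has a vertex for $x$ and for each component of $y$, and an edge for each nonzero product of two different variables. The network has *level* $a$ if this graph is a subgraph of some $F_a(r)$, with $x$ at the root.

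As for any strictly convex parametric quadratic program, the minimizer $y(x)$ is continuous and piecewise linear, with finitely many pieces. The minimum value $\varphi(x)$ is differentiable, and its derivative is $\psi(x)=b^Ty(x)$. We call $\psi$ the *response* of the network.

The next lemma allows a symmetric matrix to imitate a computation that runs in one direction.

**Lemma 5:** Let $y=(y^1,\dots,y^L)$ be divided into groups of free or nonnegative variables, and let

$$Q_i=\tfrac12(y^i)^TH_iy^i+\Bigl(c^i+xb^i+\sum_{j<i}E_{ij}y^j\Bigr)^Ty^i,$$

with each $H_i$ symmetric positive definite. Define $\bar y(x)$ by minimizing $Q_1$ over $y^1$, then $Q_2$ over $y^2$, and so on. For small $\varepsilon>0$, the function $\sum_i\varepsilon^iQ_i$ is a network. For each $x$, its minimizer tends to $\bar y(x)$ as $\varepsilon\to0$.

**Proof:** The substitution $y^i=\varepsilon^{-i/2}\tilde y^i$ turns the Hessian into $\operatorname{diag}(H_1,\dots,H_L)+O(\sqrt\varepsilon)$, which is positive definite for small $\varepsilon$.

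In the original variables, divide the optimality conditions for $y^i$ by $\varepsilon^i$. Their constant terms no longer depend on $\varepsilon$, and their matrix tends to a block triangular matrix with diagonal blocks $H_i$. All principal submatrices of this limit are nonsingular. The nonzero components of the minimizer solve a principal subsystem, so the minimizer stays bounded. Every limit point satisfies the optimality conditions of $Q_1,Q_2,\dots$ in turn, and hence equals $\bar y(x)$. ■

We say that a function *has $N$ sign changes* if it takes nonzero values of alternating sign at some $N+1$ increasing points of $[0,1]$. A continuous piecewise linear function with $N$ sign changes has at least $N-1$ breakpoints in $(0,1)$.

An *$(a,t,N)$-pair* consists of two networks of level $a$ and size at most $t$ whose responses $\psi_0,\psi_1$ have a difference with $N$ sign changes.

**Lemma 6:** For each $a\ge1$ there is $c_a>0$ such that, for all large $t$, there is an $(a,t,N)$-pair with $\log N\ge c_a(\log t)^a$.

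**Proof:** For $a=1$, put $\tau_i=(i-1)/t$ and take

$$Q=\sum_{i=1}^t\alpha_i\bigl(\tfrac12y_i^2+(\tau_i-x)y_i\bigr),\qquad y\ge0,\quad\alpha_i>0.$$

The response is $-\sum_i\alpha_i\max(x-\tau_i,0)$. A difference of two such responses can take arbitrary values at $1/t,2/t,\dots,1$. This gives a $(1,t,t-1)$-pair.

*Induction Hypothesis.* Suppose that we have an $(a,t,N)$-pair with responses $\psi_0,\psi_1$. For each $j\ge1$ we will construct an

$$\bigl(a+1,\ 4^j(t+1),\ N^j-1\bigr)\text{-pair}. \tag{9}$$

This suffices: for a large target size $t'$, take $t=\lfloor\sqrt{t'}\rfloor-1$ and $j=\lfloor\log_4\sqrt{t'}\rfloor$.

Let $g=\frac12+\Lambda(\psi_1-\psi_0)$, with $\Lambda$ so large that $g$ is alternately below $0$ and above $1$ at $N+1$ points of $[0,1]$. By the intermediate value theorem, if $f$ has $N'$ sign changes, then $f\circ g$ has $NN'$. Hence $g^{(j)}-\frac12$ has $N^j$ sign changes, where $g^{(j)}$ is the $j$-fold iterate. We will compute $g^{(j)}$ approximately along a path.

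Let $Q$ be either network of the pair, with response $\psi$. For small $\delta>0$, the function

$$\tfrac12\xi^2+\delta Q(\xi,y)-u\xi \tag{10}$$

is strictly convex in $(\xi,y)$. With $\xi$ free, let $J(u)$ be the $\xi$-component of its minimizer. It satisfies

$$J(u)+\delta\psi(J(u))=u. \tag{11}$$

Since $\psi$ is Lipschitz, $J(u)\to u$ uniformly on bounded sets as $\delta\to0$.

A *word* of length $L$ is a function of $(x,u)$ obtained from $u$ by applying, in some order, $L$ maps of the form $J$ and any number of maps $u\mapsto\alpha u+\beta x+\gamma$. Each $J$ may use either network and its own $\delta$. Let $\mathcal W_L$ be the closure of the set of words of length at most $L$ under uniform convergence on bounded sets. Substituting a member of $\mathcal W_L$ for $u$ in a member of $\mathcal W_{L'}$ gives a member of $\mathcal W_{L+L'}$.

Say that $f(x)$ has *cost at most $L$* if $u+f(x)\in\mathcal W_L$. Affine functions have cost $0$. Multiplying $f$ by a constant does not raise its cost, since we can rescale $u$ before and after. The cost of a sum is at most the sum of the costs. By (11),

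$$\frac{J(\delta u+f(x))-f(x)}{\delta}=u-\psi\bigl(J(\delta u+f(x))\bigr)\longrightarrow u-\psi(f(x)) \tag{12}$$

as $\delta\to0$, uniformly on bounded sets. If $f$ has cost at most $L$, the left side of (12) lies in $\mathcal W_{2L+1}$. So $\psi_0\circ f$ and $\psi_1\circ f$ have cost at most $2L+1$, and $g\circ f$ has cost at most $4L+2$. Starting from $f(x)=x$, we find that $g^{(j)}$ has cost at most $\frac23(4^j-1)$.

There is therefore a word $\Phi$ of length $L<4^j$ such that $\Phi(x,0)$ has $N^j$ sign changes. Its evaluation has the form

$$u_0=0,\qquad u_i=J_i(\alpha_iu_{i-1}+\beta_ix+\gamma_i)\quad(1\le i\le L),\qquad u_{L+1}=\alpha u_L+\beta x+\gamma.$$

For $i\le L$, we obtain $u_i$ by minimizing a copy of (10). We obtain $u_{L+1}$ by minimizing $\frac12u_{L+1}^2-(\alpha u_L+\beta x+\gamma)u_{L+1}$. Lemma 5 now gives a single network, of size at most $4^j(t+1)$, in which $u_{L+1}(x)$ has $N^j$ sign changes.

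In the graph of this network, the $u_i$ lie along a path, $x$ is adjacent only to vertices $u_i$, and each $u_i$ with $i\le L$ is the root of its own network of level $a$. So the new network has level $a+1$.

Add $\eta u_{L+1}$ to its objective, and let $\varphi_\eta$ be the resulting minimum value. For each $x$,

$$\varphi_\eta(x)-\varphi_0(x)=\eta\,u_{L+1}(x)+o(\eta).$$

For small $\eta>0$, this difference has $N^j$ sign changes. By the mean value theorem, its derivative has $N^j-1$. The networks for $0$ and $\eta$ form the pair (9). ■

**Lemma 7:** Suppose that the minimizer of a network of size $t$ has at least $N$ breakpoints in $(0,1)$. Then there is a nondegenerate problem of order $t+1$, with a symmetric positive definite matrix having the graph of the network, on which cycle $t+1$ of the VDA has at least $N+1$ steps. Moreover, with $z_{t+1}=0$, we have $w_{t+1}<0$ at every basic solution of the first $t$ equations.

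**Proof:** The minimizer is bounded on $[0,1]$. After translating the free variables by a large constant, we may require all variables to be nonnegative without affecting the minimization there. For $x\in[0,1]$, the translated minimizer $z(x)$ solves $LCP(c'+xb,H)$ for a fixed vector $c'$.

Choose $N$ disjoint open intervals in $(0,1)$ on each of which $z(x)$ is not affine. This property is witnessed by three points in each interval. By Remark 1, it persists while $c'$ varies in a small ball. Put

$$M=\begin{pmatrix}H&b\\ b^T&\beta\end{pmatrix},\qquad q=\begin{pmatrix}c'\\-\Gamma\end{pmatrix},\qquad\beta>b^TH^{-1}b.$$

Then $M$ is positive definite. For all large $\Gamma$, uniformly over the ball, $w_{t+1}$ is negative at the basic solutions in the statement and at the points $(z(x),x)$ with $0\le x\le1$. The admissible vectors $q$ thus contain an open set, and we choose a nondegenerate one.

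By the Claim, the last cycle follows $z(x)$ as $x=z_{t+1}$ increases from $0$ past $1$. Since $z(x)$ is affine on each step, each of the $N$ intervals contains an intermediate pivot. ■

We can now determine the worst case on every class.

**Theorem:** Let $\mathcal G$ be a minor-closed class containing arbitrarily large graphs, and let $p_{\mathcal G}(n)$ be the worst case for nondegenerate P-matrix problems defined in Section 1.

(a) If $\mathcal G$ contains every triangle chain, then
$$2^{\lfloor(n-1)/2\rfloor}\le p_{\mathcal G}(n)\le2^n-1.$$

(b) Otherwise, only finitely many integers $a$ have the property that $F_a(r)\in\mathcal G$ for all $r$. Let $a$ be the largest, or $1$ if there is none. There are constants $c,C>0$, depending on $\mathcal G$, such that for $n\ge2$,
$$2^{c(\log n)^a}\le p_{\mathcal G}(n)\le2^{C(\log n)^a}.$$

Both lower bounds hold with symmetric positive definite matrices.

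**Proof:** (a) Cycle $s$ has at most $2^{s-1}$ steps, which gives the upper bound.

For the lower bound, put $x_0=x$. For $i=1,\dots,r$, minimize in turn

$$\tfrac12u_i^2-(x_{i-1}-\tfrac12)u_i\quad(u_i\ge0),\qquad\tfrac12x_i^2-(2x_{i-1}-4u_i)x_i\quad(x_i\text{ free}).$$

This gives the tent map $x_i=\min(2x_{i-1},\,2-2x_{i-1})$, so $x_r-\frac12$ has $2^r$ sign changes. Lemma 5 gives a network with graph $C_r$ whose minimizer has at least $2^r-1$ breakpoints in $(0,1)$. Lemma 7 gives a problem of order $2r+1$ requiring at least $2^r$ steps.

(b) For $r\ge2$, the graph $F_a(r)$ contains $C_{a-1}$: take the triangle formed by the root and the roots of the first two copies, and continue inside the first copy. This proves the finiteness assertion.

For the upper bound, we use the following result of [3, Section 4]. For every $t$ there is a $d$ such that every graph of bridge-depth greater than $d$ contains disjoint connected sets $V_1,\dots,V_t$ with at least two edges between each $V_i$ and $V_{i+1}$.

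Such sets with $t=2r$ yield a $C_r$ minor. Two edges between $V_{2i-1}$ and $V_{2i}$ have different ends in at least one of these two sets. Divide that set into two adjacent connected parts, one containing each end. This gives three mutually adjacent branch sets for each $i$. Contracting one edge between $V_{2i}$ and $V_{2i+1}$, for each $i<r$, links these triangles into $C_r$.

Hence $\mathcal G$ has bounded bridge-depth. It also omits some $F_{a+1}(r)$. By the Claim and Lemma 4, the total number of steps is at most

$$n\max_{U,s}\kappa(U|s)=2^{O((\log n)^a)}.$$

For the lower bound, note that $\mathcal G$ contains all edgeless graphs. The problem with $M=I$ and $q<0$ takes $n$ steps. This settles $a=1$, and it settles bounded $n$ for any $a$.

For $a\ge2$ and large $n$, take an $(a,n-1,N)$-pair from Lemma 6. Both of its graphs belong to $\mathcal G$. One of the two responses, and hence the corresponding minimizer, has at least $(N-1)/2$ breakpoints in $(0,1)$. Lemma 7 completes the proof. ■

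**Corollary 1:** Fix $k,d\ge1$. For nondegenerate P-matrix problems, the worst case of the VDA is as follows.

| | Graph or form of $M$ | Pivot steps |
|---|---|---|
| (i) | a forest | polynomial |
| (ii) | no path with $k$ edges | polynomial |
| (iii) | disjoint paths after deleting at most $k$ vertices | polynomial |
| (iv) | a forest after deleting at most $k$ vertices | $n^{\Theta(\log n)}$ |
| (v) | bridge-depth at most $d$ | $2^{\Theta((\log n)^d)}$ |
| (vi) | $M$ pentadiagonal | $2^{\Theta(n)}$ |

In particular, every positive integer $a$ occurs in (2).

**Proof:** The classes in (i) to (iv) are minor-closed. For large $r$, the chain $C_r$ has a long path and many disjoint cycles, so each of these classes omits it. The graph $F_2(r)$ has a cycle, a long path, and many disjoint stars with three leaves, so the classes in (i) to (iii) omit it. The class in (iv) contains every $F_2(r)$, since deleting the root leaves a tree. It omits $F_3(k+1)$, which has $k+1$ disjoint cycles. The Theorem now gives (i) to (iv).

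For (vi), number the vertices of $C_r$ in the order $x_r,u_r,x_{r-1},\dots,u_1,x_0$. The matrix constructed in part (a) of the Theorem is then pentadiagonal.

For the lower bound in (v), let $F_a'$ denote $F_a(r)$ without its root. The graph $F_2'$ is a tree. The path of old roots is a tree of bridges in $F_{a+1}'$, and deleting it leaves copies of $F_a'$. Thus $\operatorname{bd}(F_a')\le a-1$ for $a\ge2$. Since $F_1(r)$ is a tree, $\operatorname{bd}(F_d(r))\le d$ for all $d\ge1$, and the Theorem applies.

For the upper bound in (v), Lemma 1(ii), Lemma 3 and induction on $e$ give

$$\lambda(W|A)=O((\log n)^{e+1})\quad\text{if }\operatorname{bd}(G[W])\le e\text{ and }|A|\text{ is bounded}. \tag{13}$$

We must bound $\lambda(U|s)$ when $\operatorname{bd}(G[U+s])\le d$. Components not containing $s$ have constant support, so assume that $G[U+s]$ is connected. Choose $T$ attaining (6) for this graph, and let $v\in T$ satisfy $s\in D_v+v$.

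The set $U\setminus\{v\}$ splits into $D_v\setminus\{s\}$ and the sets $U_S$ for the components $S$ of $T-v$. Take $\{s,v\}$ as the parameter set. The first part has $\lambda=O((\log n)^d)$ by (13). Each $U_S$ is joined to $\{s,v\}$ by a single edge of $T$, so it satisfies the same bound by Lemma 2 and (13). Lemma 1 gives $\lambda(U|s)=O((\log n)^d)$. ■

## 4. Dantzig-Cottle's Principal Pivoting Method

PPM differs from the VDA in two ways. Any negative variable may be chosen as the distinguished variable, and every variable is kept nonnegative from the moment it first becomes so. We use the asymmetric version for P-matrices, as in [2].

**Principal Pivoting Method [5].**

Step 0: Set $(w,z)=(q,0)$.

Step 1: Stop if $w\ge0$. Otherwise choose a distinguished variable $w_s<0$, and take $z_s$ as the driving variable.

Step 2: Increase the driving variable until $w_s$ rises to zero or a nonnegative basic variable falls to zero, and pivot. If $w_s$ has left the basis, go to Step 1. Otherwise repeat Step 2, driving the complement of the variable that left.

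**Corollary 2:** For nondegenerate P-matrix problems, the upper bounds of the Theorem and Corollary 1 hold for PPM under every rule for choosing the distinguished variable. The lower bounds hold when the least index is chosen.

**Proof:** Label each step by $(U,s)$, where $s$ is the distinguished index and $U=\{i:w_i\ge0\}$ at the start of the step. The set $U$ never shrinks, and it gains $s$ before a new distinguished variable is chosen. Different labels therefore have different values of $|U|\in\{0,\dots,n-1\}$.

During a step labeled $(U,s)$, we have $z_i=0$ outside $U+s$, and $(w_U,z_U)$ solves (4). Near an intermediate pivot, both adjacent steps solve (4) for the set $U$ at that pivot. The argument of the Claim then shows that $z_s$ increases as long as $w_s$ is distinguished, and that steps with the same label have different supports. So at most $\kappa(U|s)\le2^{|U|}$ steps have label $(U,s)$. Our bounds on $\kappa(U|s)$ hold for arbitrary $U$ and $s\notin U$, and the upper bounds follow.

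Now apply the least-index rule to a problem from Lemma 7. The variable $w_{t+1}$ stays negative, and is not chosen, until the first $t$ equations have been solved. From then on, PPM performs the last cycle of the VDA. The problem with $M=I$ and $q<0$ also takes $n$ steps. These are all the problems used for the lower bounds. ■

## 5. Conclusion

For nondegenerate P-matrix problems on a minor-closed class of patterns, the exponential behavior found by Birge and Gana occurs exactly when arbitrarily long triangle chains are allowed. Excluding such a chain does not by itself make the VDA or PPM polynomial. The remaining classes form an infinite hierarchy, with one further factor of $\log n$ in the exponent for each level of nested fans.

These are worst case counts in terms of the order of the problem. The lower bounds use a numbering in which the root variable comes last, and we have not bounded the number of digits in their data. We also have not determined the constants in the exponents, or treated the completely-Q matrices on which the dimension of the VDA's subproblem can decrease.
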